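# On the number of endmembers below the phase transition: exact detection exponents from counting trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the dimension $k$ of the signal subspace from $n$ i.i.d. hyperspectral pixels with $p$ bands. Here $p/n\to c>0$, $k$ is fixed with a known upper bound, and the noise is centred Gaussian with unknown covariance. Eigenvalue methods need every spike to exceed a positive threshold. We show that, for Dirichlet abundances, this threshold is generically not the true limit, and we determine the limit. Let the signatures have Gram matrix $\theta G$ and unknown orientation. For generic $G$ and generic Dirichlet parameter, a polynomial-time estimate is consistent when $n^{-1/(4r-2)}\ll\theta=O(1)$. When $\theta\ll n^{-1/(4r-2)}$, no test can tell the scene from a certain scene of dimension $k-1$. For short-memory Toeplitz noise, $r$ is the least integer such that there are at least $k$ rooted trees with at most $r$ vertices. For an arbitrary bounded covariance, only the trees in which no vertex has exactly one child are counted. The lower bounds come from a general theorem: two fixed bounded signal laws become distinguishable at the scale $\theta\asymp n^{-1/(2m)}$, where $m$ is the number of edges of the smallest tree along which the contractions of their cumulants differ. Second cumulants are omitted when the covariance is arbitrary.**

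***Index Terms*—hyperspectral imaging, virtual dimensionality, high-dimensional regime, cumulants, rooted trees, minimax testing**

## I. Introduction

Before a hyperspectral image can be unmixed, one has to decide how many materials it contains. In the linear mixing model, a pixel with $p$ bands is

$$y=As+v,\qquad v\sim\mathcal N(0,\Sigma), \tag{1}$$

where the columns $a_1,\dots,a_k$ of $A$ are the endmember signatures and $s\ge 0$ holds the abundances. The number sought, the *virtual dimensionality*, is taken here to be the dimension of the signal subspace [2], [3]. It equals $k$ for linearly independent signatures and nondegenerate abundances.

When the number $n$ of pixels is comparable to $p$, the usual estimates count the eigenvalues of the sample covariance matrix that leave the noise bulk [4], [5]. Jeannin, Bouchard, Vallet, Ginolhac and Giremus [1] analysed this approach for Dirichlet abundances and Toeplitz $\Sigma$. They located the phase transition and, subject to a conjecture, obtained a consistent estimate for AR(1) noise when all $k$ spikes lie above it. Other methods first whiten the data with a Toeplitz estimate [6], [7]. All these guarantees need the weakest signal eigenvalue to exceed a positive constant, because of the transition described in [8]. For a centred Gaussian source in white noise, that transition is known to be a fundamental limit [9].

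We ask for the fundamental limit in the model of [1]. Dirichlet abundances are neither centred, nor Gaussian, nor independent. The sample mean is therefore correlated with the signal subspace, and contracting cumulants with it produces further such directions. These can be contracted in turn, giving one direction for each rooted tree.

We prove that this procedure attains the optimal exponent. If $A^\top A=\theta G$, with $G$ and the Dirichlet parameter generic, the critical signal level is as follows.

| Critical $\theta$ | $n^{-1/2}$ | $n^{-1/6}$ | $n^{-1/10}$ | $n^{-1/14}$ | $n^{-1/18}$ | $n^{-1/22}$ | $n^{-1/26}$ |
|---|---|---|---|---|---|---|---|
| $k$, Toeplitz noise | 1 | 2 | 3–4 | 5–8 | 9–17 | 18–37 | 38–85 |
| $k$, unstructured noise | 1 | none | 2 | 3 | 4–5 | 6–8 | 9–14 |

So $k$ can be recovered while all the spikes tend to zero, even when $p>n$ and only a bound on $\|\Sigma\|$ is known. The lower bounds apply to all tests, in the worst case over the noise class and over the orientation of $A$. Prior information on the shape of the spectra is thus excluded. The competing scene has dimension $k-1$ but need not be a Dirichlet mixture of $k-1$ signatures. Under that further restriction, we determine the exponent within a factor of two on an open set of scenes. All results are asymptotic, with constants that depend on the scene.

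Several ideas come from earlier work. A nonzero prior mean is known to permit partial recovery at any fixed signal level [10], and dependence between latent variables can reveal directions that principal components miss [11], [12]. Non-Gaussian subspaces are identified under unknown Gaussian noise in [13]. Tree statistics appear in [14], [15]. Matching of invariants or moments governs the rates in [16], [17]. Lower bounds between two planted models are proved for low-degree polynomial tests in [18], [19]. To our knowledge, the exponents above and the total variation bound behind them are new.

Section II constructs the estimate and states the limits for general signal laws. Section III specializes them to Dirichlet abundances. Section IV proves the lower bound.

## II. Tree invariants in the high-dimensional regime

We observe i.i.d. copies $y_1,\dots,y_n$ of (1), with $s$ independent of $v$. Fix a constant $C_0\ge1$.

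***Assumption** 1: The unknown covariance $\Sigma$ belongs to one of two classes.*

- *Case 1 (Toeplitz): $\Sigma=(\rho_{i-j})$ with $\sum_\ell(1+|\ell|)|\rho_\ell|\le C_0$.*
- *Case 2 (unstructured): $\|\Sigma\|\le C_0$.*

***Assumption** 2: We have $p/n\to c\in(0,\infty)$. The norm $\|As\|$ and the dimension of the signal subspace, which is the span of the support of $As$, are bounded by constants.*

Case 1 covers the noise model of [1].

### A. The estimate

Let $\kappa_d$ be the cumulant tensor of order $d$ of the signal $As$. **In Case 2, $\kappa_2$ is replaced by $0$ in all the definitions below.**

Rooted trees are unlabelled, and $|\tau|$ is the number of vertices of $\tau$. We write $\tau=[\tau_1,\dots,\tau_d]$ when the subtrees attached to the root are $\tau_1,\dots,\tau_d$, in any order. Define the *tree vectors* recursively by

$$u_{[\tau_1,\dots,\tau_d]}=\kappa_{d+1}(\,\cdot\,,u_{\tau_1},\dots,u_{\tau_d}). \tag{2}$$

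For the one-vertex tree, $d=0$ and (2) is the mean signal. All tree vectors lie in the signal subspace.

In Case 1, every rooted tree is called *admissible*. In Case 2, a tree is admissible if no vertex has exactly one child, and the other trees have $u_\tau=0$. The number $N_r$ of admissible trees with at most $r$ vertices is, for $r=1,2,\dots$,

$$1,2,4,8,17,37,85,\dots\ \text{ (Case 1)},\qquad 1,1,2,3,5,8,14,\dots\ \text{ (Case 2)}.$$

For an unrooted tree $T$ with at least one edge, place $\kappa_d$ at each vertex of degree $d$ and contract along the edges. This defines the *tree invariant* $J_T$. If deleting an edge leaves the rooted trees $\tau,\sigma$, and deleting a vertex leaves $\tau_1,\dots,\tau_d$, then

$$J_T=u_\tau^\top u_\sigma=\kappa_d(u_{\tau_1},\dots,u_{\tau_d}). \tag{3}$$

The number of edges of $T$ is $|\tau|+|\sigma|-1=\sum_l|\tau_l|$.

Fix an integer $R$, and let $H=(u_\tau^\top u_\sigma)$ be indexed by the admissible trees with at most $R$ vertices. To estimate $H$, split the sample into two halves. Divide the first half into $N_R$ equal batches, one per tree, and process the trees by increasing size. For $\tau=[\tau_1,\dots,\tau_d]$, cut its batch into disjoint groups $(y_1,\dots,y_{d+1})$, and let $w_\tau$ be the average over these groups of

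$$y_1\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{l=1}^d w_{\tau_l}^\top y_{\pi(l)}. \tag{4}$$

Here $\pi$ runs over the partitions of $\{0,\dots,d\}$. Its $|\pi|$ blocks are numbered by increasing least element, and $\pi(l)$ is the number of the block containing $l$.

When $d=1$, which occurs only in Case 1, we also subtract $\hat\Sigma w_{\tau_1}$. The symmetric Toeplitz matrix $\hat\Sigma$ has $\hat\rho_\ell=0$ for $\ell>\sqrt p$. For $0\le\ell\le\sqrt p$, $\hat\rho_\ell$ is the average of $(p-\ell)^{-1}\sum_b y(b)y(b+\ell)$ over the half-sample.

The second half gives independent vectors $w'_\tau$ in the same way. For a sequence $\omega_n\to\infty$, which may grow arbitrarily slowly, set

$$\hat H=(w_\tau^\top w'_\sigma),\qquad \hat k_n=\#\{\text{singular values of }\hat H\text{ above }\omega_n n^{-1/2}\}.$$

The cost is $O(np)$ operations, plus $O(np^{3/2})$ for $\hat\Sigma$.

***Theorem** 1: Under Assumptions 1 and 2, $\|\hat H-H\|=O_{\mathbb P}(n^{-1/2})$, uniformly over the models allowed. If the signal subspace has dimension $k$, then $\mathbb P(\hat k_n\le k)\to1$. If moreover $\sqrt n\,\lambda_k(H)/\omega_n\to\infty$, then $\mathbb P(\hat k_n=k)\to1$.*

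*Proof:* We argue along an arbitrary sequence of models, which gives uniformity. In Case 1, each retained $\hat\rho_\ell$ has bias $O(1/p)$ and variance $O(1/(np))$. Hence

$$\mathbb E\|\hat\Sigma-\Sigma\|\le O(\sqrt p/n)+\sum_{|\ell|>\sqrt p}|\rho_\ell|=O(n^{-1/2}).$$

We show by induction on $|\tau|$ that

$$\|w_\tau\|=O_{\mathbb P}(1),\qquad b^\top(w_\tau-u_\tau)=O_{\mathbb P}(n^{-1/2}), \tag{5}$$

uniformly over deterministic unit vectors $b$.

Condition on the $w_{\tau_l}$. When they depend on $\hat\Sigma$, we first prove (5) for the vectors built with $\Sigma$ in its place, so that the current batch is independent of them. By the moment–cumulant formula, (4) has mean $\kappa^y_{d+1}(\cdot,w_{\tau_1},\dots,w_{\tau_d})$, where $\kappa^y$ denotes the cumulants of $y$. These are the signal cumulants, except for the term $\Sigma$ at order two, which is subtracted.

Unit linear forms in $y$ have bounded moments. By Hölder's inequality, the conditional covariance of $w_\tau$ therefore has norm at most $Cn^{-1}\prod_l\|w_{\tau_l}\|^2$, and its trace is $O_{\mathbb P}(1)$. The conditional mean depends only on the projections of the $w_{\tau_l}$ on the signal subspace. By induction, it is within $O_{\mathbb P}(n^{-1/2})$ of $u_\tau$ in norm. This proves (5) for the vectors built with $\Sigma$.

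To pass to $\hat\Sigma$ with the same independence, we compute it from one additional batch of the half-sample, of size proportional to $n$ and used for no tree. We adopt this convention in the definition of $\hat k_n$. The induction is then unchanged, apart from an error $(\Sigma-\hat\Sigma)w_{\tau_1}$ of norm $O_{\mathbb P}(n^{-1/2})$ when $d=1$.

By (5) and the independence of the halves,

$$\hat H_{\tau\sigma}-H_{\tau\sigma}=w_\tau^\top(w'_\sigma-u_\sigma)+(w_\tau-u_\tau)^\top u_\sigma=O_{\mathbb P}(n^{-1/2}).$$

Since $H$ has rank at most $k$, Weyl's inequality gives the other claims. ∎

### B. The detection limits

A *scene* is a compactly supported law $\mu$ on some $\mathbb R^K$, independent of $n$. It is observed at *level* $\theta=\theta_n=O(1)$ if the signal is

$$\sqrt\theta\,Ux,\qquad x\sim\mu,$$

where $U\in\mathbb R^{p\times K}$ is unknown and $U^\top U=I$. The scene $x=G^{1/2}s$ describes all the matrices $A$ with $A^\top A=\theta G$.

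Define $u_\tau(\mu)$ and $J_T(\mu)$ from the cumulants of $x$. For a tree $T$ with $m$ edges, the observed signal has

$$u_\tau=\theta^{|\tau|-1/2}\,Uu_\tau(\mu),\qquad J_T=\theta^mJ_T(\mu). \tag{6}$$

The *risk* of a test between two scenes at level $\theta$ is the sum of its two error probabilities, each maximized over $U$ and over $\Sigma$ in the noise class. The scenes are *distinguishable* if the least risk tends to 0, and *indistinguishable* if it tends to 1.

***Theorem** 2: Let $\mu_0,\mu_1$ be scenes on $\mathbb R^K$ and let $m\ge1$. Under Assumptions 1 and 2:*

*(i) If $J_T(\mu_0)\ne J_T(\mu_1)$ for some tree with $m$ edges, and $n\theta^{2m}\to\infty$, then the scenes are distinguishable.*

*(ii) If $J_T(\mu_0)=J_T(\mu_1)$ for all trees with fewer than $m$ edges, and $n\theta^{2m}\to0$, then they are indistinguishable. In Case 1, this holds even if $\Sigma=I$ is known.*

*Proof:* For (i), take $R=m$. By (3), (6) and Theorem 1, an entry of $\hat H$ estimates $\theta^mJ_T$ with error $o_{\mathbb P}(\theta^m)$. Part (ii) is proved in Section IV. ∎

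Let $V_i$ be the span of the $u_\tau(\mu)$ with $|\tau|\le i$, and let $V_0=\{0\}$. For a scene whose support spans $\mathbb R^k$, define its *depth* as

$$r(\mu)=\inf\{i:V_i=\mathbb R^k\}.$$

***Theorem** 3: Let $\mu$ be such a scene, of finite depth $r$. Under Assumptions 1 and 2:*

*(i) If $R\ge r$ and $\sqrt n\,\theta^{2r-1}/\omega_n\to\infty$, then $\mathbb P(\hat k_n=k)\to1$, uniformly in $U$ and $\Sigma$.*

*(ii) If $\sqrt n\,\theta^{2r-1}\to0$, then $\mu$ is indistinguishable from its orthogonal projection on any subspace containing $V_{r-1}$. In particular, it is indistinguishable from a scene of dimension $k-1$.*

*If the depth is infinite, (ii) holds for every $r\ge1$.*

*Proof:* By (6), the nonzero eigenvalues of $H$ are those of

$$\sum_{|\tau|\le R}\theta^{2|\tau|-1}u_\tau(\mu)u_\tau(\mu)^\top.$$

This matrix is at least a positive constant times $\theta^{2r-1}I$. Theorem 1 gives (i).

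For (ii), let $\Pi$ be the projector and $\nu$ the law of $\Pi x$. The cumulants of $\nu$ are $\kappa_d(\Pi\,\cdot,\dots,\Pi\,\cdot)$. Induction in (2) gives $u_\tau(\nu)=u_\tau(\mu)$ for $|\tau|\le r-1$.

Every tree has a vertex, called a centroid, whose removal leaves components containing at most half of the vertices. For a tree with at most $2r-2$ edges, these components have at most $r-1$ vertices. Applying (3) at the centroid gives $J_T(\nu)=J_T(\mu)$. Theorem 2(ii) applies with $m=2r-1$. ∎

## III. The special case of Dirichlet abundances

Let $s$ follow the Dirichlet law with parameter $\alpha\in(0,\infty)^k$, and let $x=G^{1/2}s$ with $G$ positive definite. Write $\kappa^s_d$ for the cumulants of $s$. For admissible trees, $u_\tau=G^{1/2}c_\tau$, where

$$c_{[\tau_1,\dots,\tau_d]}=\kappa^s_{d+1}(\,\cdot\,,Gc_{\tau_1},\dots,Gc_{\tau_d}). \tag{7}$$

***Theorem** 4: Let $r_k=\min\{r:N_r\ge k\}$. For $(\alpha,G)$ outside the zero set of a nonzero polynomial, the depth equals $r_k$. The critical level in Theorem 3 is then*

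$$\theta\asymp n^{-1/(4r_k-2)}.$$

*Proof:* Since $\dim V_r\le N_r$, the depth is at least $r_k$. List the admissible trees as $\tau_1,\tau_2,\dots$ by nondecreasing size. The determinant of $(c_{\tau_1},\dots,c_{\tau_k})$ is a rational function of $(\alpha,G)$, with no pole in the parameter set. It suffices to show that it is not identically zero.

When $\alpha$ tends to zero along a ray, the Dirichlet law tends to a law on the vertices of the simplex, with weights proportional to $\alpha$. It is therefore enough to construct a law with $k$ atoms in $\mathbb R^k$ for which $u_{\tau_1},\dots,u_{\tau_k}$ are independent. Its atoms are then independent too, and we take their Gram matrix as $G$.

For $k=1$, any nonzero atom works. Given such a law $\mu$ on $\mathbb R^{k-1}$, embed it in $\mathbb R^k$ and set

$$\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_{(z,1)},\qquad z\in\mathbb R^{k-1}.$$

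Let $\psi$ be the moment generating function of $\mu$. The derivative of the cumulant generating function of $\mu_\varepsilon$ in its last variable is $\varepsilon e^{h^\top z+h_k}/\psi(h)+O(\varepsilon^2)$. Hence, for $\tau=[\sigma_1,\dots,\sigma_d]$,

$$u_\tau(\mu_\varepsilon)=\big(u_\tau(\mu)+O(\varepsilon),\ \varepsilon F_\tau(z)+O(\varepsilon^2)\big).$$

Here $F_\tau(z)$ is the derivative of $e^{h^\top z}/\psi(h)$ at $h=0$ in the directions $u_{\sigma_1}(\mu),\dots,u_{\sigma_d}(\mu)$. It is a polynomial in $z$ with top-degree part $\prod_l u_{\sigma_l}(\mu)^\top z$.

The subtrees attached to the roots of $\tau_1,\dots,\tau_k$ are among $\tau_1,\dots,\tau_{k-1}$, whose vectors form a basis of $\mathbb R^{k-1}$. The top-degree parts of $F_{\tau_1},\dots,F_{\tau_k}$ are thus distinct monomials in independent linear forms, so these polynomials are linearly independent. Expanding along the last row,

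$$\det\big(u_{\tau_i}(\mu_\varepsilon)\big)_{i\le k}=\varepsilon\sum_{i\le k}D_iF_{\tau_i}(z)+O(\varepsilon^2).$$

The cofactors $D_i$ do not depend on $z$, and $D_k\ne0$ by induction. Choose $z$ so that the sum is nonzero, and then $\varepsilon$ small. ∎

This argument is in the spirit of the independence of tree-indexed quantities in Runge–Kutta theory [21]. By [22], [23], $N_r^{1/r}$ converges to $\varrho=2.955\ldots$ in Case 1 and to $\varrho=2.189\ldots$ in Case 2. The exponent $1/(4r_k-2)$ is therefore equivalent to $\log\varrho/(4\log k)$ as $k\to\infty$.

***Remark** 1:* Some genericity is necessary. If $k\ge2$, $G=I$ and the $\alpha_i$ are equal, then every tree vector is proportional to $(1,\dots,1)^\top$. The depth is infinite, and no polynomially vanishing level suffices.

At a fixed signal level, which is the regime of [1], an explicit condition replaces genericity. The endmembers need only have different inner products with the mean pixel.

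***Proposition** 1: Let $\alpha$ be arbitrary. Suppose that $A^\top A\to G$, possibly singular, and that the entries of $G\alpha$ are distinct. Take $R\ge k$ in Case 1, and $R$ larger than a constant depending only on $k$ in Case 2. Under Assumptions 1 and 2, $\mathbb P(\hat k_n=k)\to1$ provided that*

$$\sqrt n\,\lambda_k(A^\top A)/\omega_n\to\infty.$$

*The rate $n^{-1/2}$ for the weakest eigenvalue cannot be improved.*

*Proof:* Put $g=G\,\mathbb Es$. The star with $d$ leaves has tree vector $A(c_d+o(1))$, where, near $t=0$,

$$\sum_{d\ge0}c_d\frac{t^d}{d!}=\frac{\mathbb E[se^{tg^\top s}]}{\mathbb E[e^{tg^\top s}]}. \tag{8}$$

If the admissible $c_d$ with $d<R$ span $\mathbb R^k$, then $\lambda_k(H)\ge C^{-1}\lambda_k(A^\top A)$ and Theorem 1 applies.

Suppose that $b$ is orthogonal to $c_0,\dots,c_{k-1}$. Then $\mathbb E[(b^\top s)(g^\top s)^d]=0$ for $d<k$. Write $s=\gamma/\|\gamma\|_1$, with independent Gamma variables $\gamma_i$ of shapes $\alpha_i$. Since $\|\gamma\|_1$ is independent of $s$, the same identities hold for $\gamma$. But

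$$\frac{\mathbb E[(b^\top\gamma)e^{tg^\top\gamma}]}{\mathbb E[e^{tg^\top\gamma}]}=\sum_i\frac{b_i\alpha_i}{1-tg_i}.$$

Thus $\sum_ib_i\alpha_ig_i^d=0$ for $d<k$, and the Vandermonde determinant gives $b=0$. This settles Case 1.

In Case 2, suppose that $b$ is orthogonal to every $c_d$ with $d\ne1$. The inner product of $b$ with the right side of (8) is analytic on $\mathbb R$, linear and bounded, so it vanishes. Again $b=0$. For each $R$, the parameters $(\alpha,g)$ for which spanning fails are cut out by polynomial equations. These algebraic sets decrease with $R$, so they stabilize at an index depending only on $k$.

For the last claim, take $\Sigma=I$, a matrix $A_0$ of rank $k-1$, and a unit vector $b\in\ker A_0$. Let $A=A_0+\sqrt\lambda\,ub^\top$, with $u$ uniform on the unit sphere of $(\operatorname{range}A_0)^\perp$. Then $A^\top A=A_0^\top A_0+\lambda bb^\top$. Even when the abundances are revealed, the chi-square divergence from the model $A_0$ satisfies

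$$1+\chi^2=\mathbb E\exp\Big(\lambda\,u^\top u'\sum_i(b^\top s_i)^2\Big)\le\exp\frac{\lambda^2n^2}{2(p-k+1)},$$

where $u'$ is an independent copy of $u$. The bound tends to 1 if $\lambda=o(n^{-1/2})$. ∎

***Remark** 2:* Let $k\ge2$ and suppose that $G\alpha$ has positive entries. In Theorem 3(ii), the projected signatures then have positive inner products with $\mathbb Ex$, so they lie in a simplicial cone. The competitor is therefore a model (1) with $k-1$ independent signatures and bounded nonnegative abundances. If $\dim V_{r-1}\le k-2$, we may instead project on a subspace of dimension $k-2$ and enclose the support in a simplex. This gives $k-1$ affinely independent signatures with abundances summing to one.

These abundances are in general not Dirichlet. The next result shows that requiring this can improve the exponent by less than a factor of two on an open set of scenes.

***Proposition** 2: Let $k\ge2$. For every $(\alpha,G)$ in some nonempty open set, there is a Dirichlet scene with $k-1$ linearly independent signatures that is indistinguishable from it when $\theta=o(n^{-1/(2r_k)})$.*

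*Proof:* Since $N_{r_k-1}\le k-1$, the proof of Theorem 4 provides $(\alpha',G')$ with $k-1$ endmembers for which the admissible $c_\tau$, $|\tau|<r_k$, are independent. Consider the trees $T$ with fewer than $r_k$ edges. In Case 2, omit those with a vertex of degree two, whose invariants vanish.

The gradient of $J_T$ with respect to the Gram matrix is the sum of $(c_\tau c_\sigma^\top+c_\sigma c_\tau^\top)/2$ over the edges of $T$, where $\tau,\sigma$ are the two sides of the edge. The pair $\{\tau,\sigma\}$ determines $T$, so these gradients are linearly independent. The vectors $(J_T)_T$ attained with $k-1$ endmembers therefore fill an open neighbourhood $\mathcal O$ of the value at $(\alpha',G')$.

The set of $(\alpha,G)$ whose invariants lie in $\mathcal O$ is open. It contains $\alpha=(\alpha',\varepsilon)$, $G=G'\oplus1$ for small $\varepsilon$. Apply Theorem 2(ii) with $m=r_k$. ∎

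## IV. Proof of the lower bound

We now prove Theorem 2(ii). Both scenes may be easy to distinguish from pure noise, so a comparison with pure noise does not suffice. We interpolate between them and bound the Fisher information along the path. Pixels are removed one or two at a time, as in the cavity method [20].

Throughout, $n$ is large. Constants may depend on the scenes, on $m$ and $c$, and on the orders of the moments considered. They do not depend on $n$ or on the interpolation parameter $t$. Set

$$\delta=n^{-1/2},\qquad j=\lfloor m/2\rfloor,\qquad \eta=\max\big(\theta,\delta^{2/(2m-1)}\big).$$

Then $\eta^m=o(\delta)$ and $\delta\le\eta^{m-1}$. Consequently,

$$\beta_i:=\max(\eta^{2i+1},\delta)=\begin{cases}\eta^{2i+1}&\text{if }i<j,\\ \delta&\text{if }i=j.\end{cases}$$

### A. Interpolation

Since $2j-1<m$, the families $(u_\tau(\mu_0))_{|\tau|\le j}$ and $(u_\tau(\mu_1))_{|\tau|\le j}$ have the same Gram matrix by (3). An orthogonal transformation of $\mu_1$ does not change the testing problem, so we may assume that they are equal. For $i\le j$, let $P_i$ be the orthogonal projector on the common subspace $V_i^\perp$.

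Draw $U$ from the Haar measure. Under each scene, take $\Sigma=I$ in Case 1 and $\Sigma=I-\theta U\operatorname{Cov}(x)U^\top$ in Case 2.

For $t\in\{0,1\}$ and $x\sim\mu_t$, put $\zeta=x$ in Case 1. In Case 2, put $\zeta=x+\mathrm i g$, with $g\sim\mathcal N(0,\operatorname{Cov}(x))$ independent of $x$. For $0<t<1$, give $\zeta$ the mixture of these two laws with weights $1-t$ and $t$. Define

$$M_t(h)=\mathbb Ee^{h^\top\zeta},\qquad f_t(z)=\mathbb E\exp\Big(\sqrt\theta\,\zeta^\top z-\frac\theta2\zeta^\top\zeta\Big),$$

where transposition involves no conjugation. Write $\dot M=M_1-M_0$ and $\dot f=f_1-f_0$.

For $t\in\{0,1\}$, the derivatives of $\log M_t$ at $0$ are the tensors $\kappa_d$ of $\mu_t$, with the convention of Section II. The Laplace transform of $f_t$ against the standard Gaussian measure is $e^{\|w\|^2/2}M_t(\sqrt\theta w)$. This identifies $f_t(U^\top y)$ as the density of a pixel given $U$, relative to $\mathcal N(0,I_p)$.

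For every $t\in[0,1]$, $f_t$ is thus a mixture of ratios of Gaussian densities. Their explicit form gives

$$|\log f_t(z)|+\|\nabla\log f_t(z)\|\le C\sqrt\theta\,(1+\|z\|^2). \tag{9}$$

Hence $f_t$, $1/f_t$, $\nabla f_t$ and $(f_t-1)/\sqrt\theta$ have bounded Gaussian moments of each fixed order.

Let $\mathbb P_t$ be the law of $n$ pixels that are i.i.d. with density $f_t(U^\top y)$ given the Haar matrix $U$. It suffices to prove that $\|\mathbb P_1-\mathbb P_0\|_{\rm TV}\to0$.

### B. Cancellations

***Lemma** 1: Let $h\in\mathbb C^K$ and $L\ge1$.*

*(a) If $0\le i\le j$ and $\|P_lh\|\le L\eta\beta_l$ for all $l<i$, then*

$$\|P_i\nabla M_t(h)\|\le CL^Ce^{C\|h\|^2}\eta^{2i}.$$

*(b) If $\|P_lh\|\le L\eta\beta_l$ for all $l\le j$, then*

$$|\dot M(h)|\le CL^Ce^{C\|h\|^2}\varepsilon_n,\qquad \varepsilon_n:=\eta^{2m}+\eta^m\delta+\eta^2\delta^2=o(1/n).$$

*Proof:* The entire functions $M_t$ and their first two derivatives are bounded by $Ce^{C\|h\|^2}$. This proves (a) for $i=0$, and both statements when $L\eta^2>1/2$. Assume now that $L\eta^2\le1/2$, and take $i=j$ for (b). Put

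$$h_l=\eta^{-2l}(P_{l-1}-P_l)h,\qquad h(z)=\sum_{l=1}^iz^lh_l.$$

Each $h_l$ lies in the complexification of $V_l$ and has norm at most $L$. Also $h=h(\eta^2)+P_ih$, and this sum is orthogonal.

Let $t\in\{0,1\}$, and expand each $h_l$ in the common vectors $u_\tau$, $|\tau|\le l$. By (2), the coefficient of $z^a$ in $(\nabla\log M_t)(h(z))$ is a linear combination of the $u_\tau(\mu_t)$ with $|\tau|\le a+1$. By (3), the coefficient of $z^a$ in $\log M_t(h(z))$ is a linear combination of the $J_T(\mu_t)$ with at most $a$ edges. The weights in these combinations do not depend on $t$. Since $\nabla M_t=M_t\nabla\log M_t$, we obtain, as $z\to0$,

$$P_i\nabla M_t(h(z))=O(z^i),\qquad \dot M(h(z))=O(z^m),\qquad \nabla\dot M(h(z))=O(z^j).$$

The first relation extends to $t\in[0,1]$ by linearity.

On the disc $|z|\le1/(2L)$ we have $\|h(z)\|\le1$, so these three functions are bounded there by $C$. By the Schwarz lemma, their values at $z=\eta^2$ are at most $C(L\eta^2)^i$, $C(L\eta^2)^m$ and $C(L\eta^2)^j$, respectively.

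Statement (a) follows from the mean value inequality, because $\|P_ih\|\le\|P_{i-1}h\|\le L\eta^{2i}$. For (b), use Taylor's formula with a second-order remainder, together with $\|P_jh\|\le L\eta\delta$ and $2j+1\ge m$. ∎

### C. Posterior overlaps

For $n'\le n$, let $\langle\cdot\rangle_{n'}$ denote the average over independent draws $U^1,U^2,\dots$ from the posterior law of $U$ given the first $n'$ pixels, under $\mathbb P_t$. These draws are called replicas. Write

$$Q^{ab}=U^{a\top}U^b,\qquad f^a=f_t(U^{a\top}y),$$

and define $\dot f^a$ and $\nabla f^a$ likewise. The symbol $\mathbb E_y$ denotes integration over $y\sim\mathcal N(0,I_p)$.

Given $n'$ pixels, the next pixel has density $Z=\langle f^1\rangle_{n'}$, and observing it multiplies the posterior by $f^1/Z$. The same holds for two further pixels $y,y'$, with $f^1$ replaced by $f^1(y)f^1(y')$. In both situations we use the identity

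$$\frac1Z=\sum_{l<\ell}(1-Z)^l+\frac{(1-Z)^\ell}{Z}. \tag{10}$$

By (9) and the inequalities of Jensen and Hölder, the last term has Gaussian $L^2$ norm $O(\theta^{\ell/2})$, uniformly in the earlier pixels. Since $\theta\le n^{-1/(2m)}$, a fixed $\ell$ makes this smaller than any prescribed power of $1/n$. What remains is a fixed polynomial in $Z$, and each factor $Z$ introduces one more replica.

For fixed $U^1,\dots,U^N$, take independent copies $\zeta_2,\dots,\zeta_N$ of $\zeta$ and put

$$h=\theta\sum_{b\ge2}Q^{1b}\zeta_b,\qquad W=\exp\Big(\theta\sum_{2\le a<b}\zeta_a^\top Q^{ab}\zeta_b\Big).$$

Insert the definition of $f_t$ and integrate over $y$. For $e\in\mathbb R^K$ and $w$ orthogonal to the range of $U^1$, this gives

$$\mathbb E_y\Big[\dot f^1\prod_{b\ge2}f^b\Big]=\mathbb E_\zeta\big[W\dot M(h)\big], \tag{11}$$

$$\mathbb E_y\Big[(w^\top y)(e^\top\nabla f^1)\prod_{b\ge2}f^b\Big]=\theta\,\mathbb E_\zeta\Big[W\,e^\top\nabla M_t(h)\sum_{b\ge2}w^\top U^b\zeta_b\Big]. \tag{12}$$

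Identity (11) remains valid if a factor $f^b$, together with its $\zeta_b$, is taken at another value of $t$.

We have $|W|e^{C\|h\|^2}\le\exp(C'\theta\sum_b\|\zeta_b\|^2)$, which has bounded moments of each fixed order. Moreover, $\|P_lh\|\le L_i\eta\beta_l$ for all $l<i$, where $L_0=1$ and

$$L_i=1+\sum_{b\ge2}\|\zeta_b\|\max_{l<i}\frac{\|P_lQ^{1b}\|}{\beta_l},\qquad 1\le i\le j+1. \tag{13}$$

***Lemma** 2: For $0\le i\le j$ and every even $q\ge2$,*

$$\max_{n'\le n}\mathbb E\big\langle\|P_iQ^{12}\|^q\big\rangle_{n'}\le C_q\beta_i^q.$$

*Proof:* We use induction on $i$, for all $q$ simultaneously. By the induction hypothesis, $L_i$ has bounded moments of each order, for any $n'\le n$.

Fix unit vectors $e\in V_i^\perp$ and $a\in\mathbb R^K$. Set

$$\xi=e^\top Q^{12}a,\qquad w=(I-U^1U^{1\top})U^2a,\qquad X=\max_{n'\le n}\big(\mathbb E\langle\xi^q\rangle_{n'}\big)^{1/q}.$$

Under the Haar measure, given the restriction of $U^1$ to $e^\perp$, the vector $U^1e$ is uniform on a sphere of dimension $p-K$. On this sphere, $\xi$ has gradient $w$ and Laplacian $-(p-K)\xi$. Integrating by parts against $\xi^{q-1}$ times the likelihood gives

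$$(p-K)\langle\xi^q\rangle_{n'}=(q-1)\big\langle\xi^{q-2}\|w\|^2\big\rangle_{n'}+\sum_{l\le n'}\big\langle\xi^{q-1}(w^\top y_l)\,e^\top\nabla\log f_t(U^{1\top}y_l)\big\rangle_{n'}.$$

By exchangeability of the pixels, each term of the last sum has expectation

$$\mathbb E\,\mathbb E_y\Big[Z^{-1}\big\langle\xi^{q-1}(w^\top y)(e^\top\nabla f^1)f^2\big\rangle_{n'-1}\Big].$$

Apply (10) with a remainder $O(\delta^q)$. Every other term is an average of $\xi^{q-1}$ times an expression (12). By Lemma 1(a) with $L=L_i$ and Hölder's inequality, such a term is at most $C\theta\eta^{2i}X^{q-1}$ in absolute value.

Divide by $p-K$, which is of order $n$, and maximize over $n'$. This yields

$$X^q\le C\big(\delta^2X^{q-2}+\eta^{2i+1}X^{q-1}+\delta^q\big),$$

so $X\le C\beta_i$. Letting $e$ and $a$ range over orthonormal bases completes the induction. ∎

### D. Conclusion

By Lemma 2, $L_{j+1}$ has bounded moments of each order. Lemma 1(b) then shows that every expression $\Psi$ of the form (11) satisfies

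$$\max_{n'\le n}\mathbb E\langle\Psi^2\rangle_{n'}\le C\varepsilon_n^2. \tag{14}$$

The derivative in $t$ of the log-density of $\mathbb P_t$ is $\sum_lS_l$, where $S_l=\langle(\dot f/f_t)(U^{1\top}y_l)\rangle_n$. The Fisher information is therefore

$$\mathcal F_t=n\,\mathbb ES_n^2+n(n-1)\,\mathbb ES_{n-1}S_n.$$

For the first term, removing one pixel gives

$$\mathbb ES_n^2=\mathbb E\,\mathbb E_y\big[Z^{-1}\langle\dot f^1\dot f^2\rangle_{n-1}\big].$$

Apply (10) with a remainder $O(n^{-3})$, and split $\dot f^2$ according to $\dot f=f_1-f_0$. Each resulting term is an average of an expression (11). By (14), $\mathbb ES_n^2\le C(\varepsilon_n+n^{-3})$.

For the second term, removing two pixels gives

$$\mathbb ES_{n-1}S_n=\mathbb E\,\mathbb E_{y,y'}\Big[Z^{-1}\big\langle\dot f^1(y)f^1(y')\,f^2(y)\dot f^2(y')\big\rangle_{n-2}\Big].$$

Apply (10) again. For fixed replicas, the integrals over $y$ and $y'$ factorize. Each term is thus a constant times $\mathbb E\langle\Psi_1\Psi_2\rangle_{n-2}$, where

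$$\Psi_a=\mathbb E_y\Big[\dot f^a\prod_{b\ne a}f^b\Big].$$

Both factors have the form (11) after relabelling the replicas. The Cauchy–Schwarz inequality and (14) give $|\mathbb ES_{n-1}S_n|\le C(\varepsilon_n^2+n^{-3})$.

Since $n\varepsilon_n\to0$, we conclude that $\sup_t\mathcal F_t\to0$. Finally,

$$\|\mathbb P_1-\mathbb P_0\|_{\rm TV}\le\frac12\int_0^1\sqrt{\mathcal F_t}\,\mathrm dt\longrightarrow0,$$

which proves Theorem 2(ii). ∎
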